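\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\U{\mathbb{U}}
\def\oy{\overline{y}}
\def\oz{\overline{z}}
\def\Nt{N^{\tau}}
\def\Nh{\widehat{N}^{\tau}}
\def\Dt{D^{*}_{\tau}}
\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\rad}{rad}

\title[An Ehresmann theorem for set-valued mappings]{Topological coderivatives at infinity and an Ehresmann theorem for set-valued mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

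\begin{document}

\begin{abstract}
A topological coderivative, at finite points and at infinity, is defined for every closed-graph set-valued mapping between Euclidean spaces. Its nonsingularity is shown to be necessary and sufficient for the mapping to be a Hurewicz fibration and to remain one under all small Lipschitz perturbations. The same condition characterizes continuous transport of solutions at a linear rate, and the distance to the loss of the fibration property is computed exactly. No smoothness, convexity, tameness or properness is assumed. The underlying normal cone has calculus rules, coincides with the limiting normal cone on prox-regular and amenable sets, and is described by non-contractible links on semi-algebraic sets. None of the classical normal cones can take its place.
\end{abstract}

\maketitle

\section{Introduction}

Let $F\colon\R^n\rightrightarrows\R^m$ be a set-valued mapping with closed graph. A basic task of variational analysis is to read off from the coderivatives of $F$ how the solution set $F^{-1}(y)$ of the inclusion $y\in F(x)$ depends on $y$. Mordukhovich's criterion \cite{Mor} settles the metric side of this question near a given solution. Kim, Pham, Tung and Tuyen \cite{KPTT} carried the criterion to unbounded solution sets: they defined the coderivative $D^*F(\infty,\oy)$ and proved that its kernel is trivial exactly when $F$ is metrically regular at infinity.

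For a smooth mapping, the best known consequence of such conditions is topological. A proper submersion is a locally trivial fibration by Ehresmann's theorem \cite{Ehr}, and Rabier \cite{Rab} replaced properness by a nonsingularity condition at infinity. Semi-algebraic and stratified versions are given in \cite{DJ,KOS}. In optimization, Guddat, Jongen and R\"uckmann \cite{GJR} proved that a compact feasible set with smooth data is topologically stable if and only if the Mangasarian--Fromovitz condition holds on it.

The usual coderivatives give no such theorem for set-valued mappings. If $F^{-1}(y)=\{-y^2,y^2\}$, then the limiting and the Clarke coderivatives of $F$ are nonsingular everywhere, and yet two solutions merge at $y=0$. Solutions can also merge at infinity without being noticed by $D^*F(\infty,\oy)$; see Example~\ref{ExMain}(i). This paper constructs the coderivative that does detect these changes, and proves with it an Ehresmann theorem, together with its converse, for all mappings with closed graph.

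\subsection*{Contributions.}
Say that $F$ \emph{fibers} over an open set $V$ if the projection of its graph to $\R^m$ is a Hurewicz fibration over $V$. Our results are the following.

\begin{enumerate}[$\bullet$]
\item The topological normal cone $\Nt_\Omega$ and the topological coderivatives $\Dt F(x,\oy)$, $x\in\R^n\cup\{\infty\}$, are defined. The cone satisfies the intersection and preimage rules, and the distance to it is exactly a weak slope.

\item The main result, Theorem~\ref{Main}, is the equivalence of these properties:
\begin{enumerate}[{\rm (i)}]
\item $\ker\Dt F(x,\oy)\subset\{0\}$ for every $x\in F^{-1}(\oy)$ and for $x=\infty$.
\item For $y,y'$ near $\oy$, each $x\in F^{-1}(y)$ can be moved into $F^{-1}(y')$ by at most $\ell\|y-y'\|$, continuously in $(x,y,y')$.
\item $F+g$ fibers over a neighborhood of $\oy$ for every small Lipschitz mapping $g$.
\end{enumerate}
The best constant $\ell$ and the size of the smallest harmful perturbation are both computed from $\Dt F$.

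\item The local form of the criterion gives a dual test, necessary and sufficient, for Lipschitz invertibility of continuous mappings of $\R^n$ and for strong regularity of variational inequalities over arbitrary closed convex sets.

\item For semi-algebraic data, $\Nt_\Omega$ is computed from links, and the criterion holds generically. It is also shown that no first-order formula in the graph of $F$, and hence no criterion built from the classical cones, is equivalent to (iii).
\end{enumerate}

The smooth and stratified theorems quoted above conclude local triviality. For general graphs this is too much to ask: under (i)--(iii) the solution sets are properly homotopy equivalent, but they need not be homeomorphic.

The closest earlier work lies in two other fields. In sheaf theory, Kashiwara and Schapira \cite{KS} define the microsupport by testing local cohomology with $C^1$ functions. Its relation to nonsmooth analysis is studied in \cite{Jub,KMS,Vic}, and Tamarkin's estimate for nonproper direct images \cite[Theorem~1.16]{GS} involves the same limit at infinity as \cite{KPTT}. Our definition follows that pattern with deformations in place of cohomology, which cannot detect the fibration property (Example~\ref{ExUnd}). In nonsmooth critical point theory, Morse regular points and the weak slope are studied in \cite{CDM,DM,IL,IS}, and Campa and Degiovanni \cite{CD} bound the weak slope from below by means of a convex subdifferential. We borrow both notions. Property (ii) is of Bartle--Graves type, and for convex-valued inverses continuous selections are obtained in \cite{Don}. Our radius formula is a topological counterpart of those in \cite{DLR,TP}.

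Section~\ref{S2} collects the notation and the facts we quote. Section~\ref{S3} develops the new cones and coderivatives. Section~\ref{S4} contains the main theorem, and Section~\ref{S5} treats semi-algebraic mappings.

\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}
All norms are Euclidean. The closed and open balls of center $z$ and radius $r$ are $\B_r(z)$ and $\U_r(z)$, and $t_+:=\max\{t,0\}$. For a mapping $g$ we write $\|g\|_\infty$ for its supremum norm and $\lip g$ for its least Lipschitz constant. The Painlev\'e--Kuratowski outer limit is denoted by $\Limsup$, and $\inf\emptyset=+\infty$.

Throughout, $\Omega\subset\R^N$ is a closed set. A \emph{deformation} of $\Omega$ is a continuous mapping $h\colon\Omega\times[0,1]\to\Omega$ with $h(z,0)=z$. It is \emph{supported in} $W$ if at all times it fixes the points of $\Omega\setminus W$ and keeps the points of $\Omega\cap W$ in $W$. A \emph{local deformation} of $\Omega$ at $z$ is a continuous mapping $h\colon U\times[0,\delta]\to\Omega$ with $h(w,0)=w$, where $\delta>0$ and $U$ is a neighborhood of $z$ in $\Omega$.

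The mapping $F\colon\R^n\rightrightarrows\R^m$ always has closed graph $G:=\gph F$. We put $\pi(x,y):=y$ and $G_V:=G\cap(\R^n\times V)$. The kernel of a set-valued mapping is the set of points whose image contains $0$.

\begin{definition}[fibrations]
We say that $F$ \emph{fibers over} an open set $V\subset\R^m$ if $\pi\colon G_V\to V$ is a Hurewicz fibration. This means that for every space $X$, every continuous $\alpha\colon X\to G_V$ and every homotopy $\Gamma\colon X\times[0,1]\to V$ starting at $\pi\circ\alpha$, there is a homotopy $\widetilde\Gamma$ in $G_V$ starting at $\alpha$ with $\pi\circ\widetilde\Gamma=\Gamma$. The \emph{fibration radius} of $F$ at $\oy$ is
\begin{multline*}
\rad(F,\oy):=\lim_{\delta\searrow0}\,\inf\big\{\lip g\mid g\colon\R^n\to\R^m,\ \|g\|_\infty\le\delta,\\
F+g\text{ fibers over no neighborhood of }\oy\big\}.
\end{multline*}
\end{definition}

\subsection{Normal cones and coderivatives}
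We write $\widehat N_\Omega$ and $N_\Omega$ for the regular and limiting normal cones, $D^*F$ for the limiting coderivative, and $\partial_C$ for the Clarke subdifferential; see \cite{Cla,RW}. As in \cite{KPTT}, the notation $(x,y)\xrightarrow{G}(\infty,\oy)$ means that $(x,y)\in G$, $\|x\|\to\infty$ and $y\to\oy$. The outer limit of $\widehat N_G(x,y)$ in this sense is $N_G(\infty,\oy)$, and $u\in D^*F(\infty,\oy)(v)$ means that $(u,-v)\in N_G(\infty,\oy)$.

\subsection{Known facts}

\begin{lemma}[{\cite[Theorems 6.11 and 6.28]{RW}}]\label{LemRW}
Let $\oz\in\Omega$.
\begin{enumerate}[{\rm (i)}]
\item Every $\xi\in\widehat N_\Omega(\oz)$ is the gradient at $\oz$ of a $C^1$ function whose maximum on $\Omega$ is attained at $\oz$.
\item If $\langle\xi,e\rangle\le0$ for all $\xi\in N_\Omega(\oz)$, then $\dist(w+te,\Omega)/t\to0$ as $w\xrightarrow{\Omega}\oz$ and $t\searrow0$.
\end{enumerate}
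\end{lemma}

\begin{lemma}\label{LemColor}
For every open cover of a set $P\subset\R^k$ there is a locally finite partition of unity $(\lambda_i)_{i\in I}$ on $P$, with $I=I_0\sqcup\dots\sqcup I_k$, such that each set $\{\lambda_i>0\}$ lies in a member of the cover and, for each $j$, the sets $\{\lambda_i>0\}$, $i\in I_j$, are pairwise disjoint.
\end{lemma}

\begin{proof}
Extend the members of the cover to open subsets of $\R^k$, and triangulate their union so finely that the open star of every vertex lies in one of them. Let the $\lambda_i$ be the barycentric coordinates of the barycentric subdivision, and let $I_j$ consist of the barycenters of the $j$-simplices.
\end{proof}

The next theorem is needed only in Section~\ref{S5}. A family $\mathcal E$ of subsets of a metric space is \emph{equi-$LC^k$} if every neighborhood $W$ of a point of $\bigcup\mathcal E$ contains a neighborhood $W'$ of that point such that, for all $E\in\mathcal E$, every continuous mapping of a sphere of dimension at most $k$ into $E\cap W'$ is null-homotopic in $E\cap W$.

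\begin{theorem}[{Michael \cite[Theorem 1.2]{Mic}}]\label{Michael}
Let $X\subset\R^k$, let $Y$ be completely metrizable, and let $\Phi\colon X\rightrightarrows Y$ be lower semi-continuous, with nonempty closed values forming an equi-$LC^k$ family. Then every continuous selection of $\Phi$ on a closed subset of $X$ extends to a continuous selection on a neighborhood of that subset.
\end{theorem}

\section{Topological normals and coderivatives at infinity}\label{S3}

\subsection{Topological normal cones}
By Lemma~\ref{LemRW}(i), regular normals come from smooth functions that cannot be increased at all. We obtain a larger cone by using all smooth functions that cannot be increased in a continuous way.

\begin{definition}
Let $\varphi$ be a real function, continuous on a neighborhood of $z$ in $\Omega$. We call $z$ an \emph{ascent point} of $\varphi$ on $\Omega$ if some local deformation $h$ of $\Omega$ at $z$ satisfies
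\[
\varphi(h(w,t))>\varphi(w)\quad\text{for all }w\text{ and all }t>0.
\]
Otherwise $z$ is a \emph{critical point}. The \emph{topological prenormal} and \emph{normal cones} are
\begin{align*}
\Nh_\Omega(z)&:=\{\nabla\varphi(z)\mid\varphi\text{ is $C^1$ near $z$ and $z$ is critical for $\varphi$ on }\Omega\},\\
\Nt_\Omega(\oz)&:=\Limsup_{z\xrightarrow{\Omega}\oz}\Nh_\Omega(z).
\end{align*}
Both are empty at points outside $\Omega$.
\end{definition}

Up to a change of sign, ascent points are the Morse regular points of \cite{IL,IS}. They form an open subset of $\Omega$. The mapping $\Nt_\Omega$ has closed graph, and the two cones transform under $C^1$ diffeomorphisms like the classical ones. Local maximizers are critical, so $N_\Omega(\oz)\subset\Nt_\Omega(\oz)$.

\begin{example}
For the complementarity set $\Omega:=\{z\in\R^2_+\mid z_1z_2=0\}$ we have
\[
\Nt_\Omega(0)=\{\xi\in\R^2\mid\xi_1\xi_2\ge0\}.
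\]
Indeed, $\Omega$ is a topological line. If $\xi_1\xi_2<0$, every function with gradient close to $\xi$ is strictly monotone along it. If $\xi_1,\xi_2<0$, the origin maximizes $\langle\xi,\cdot\rangle$ on $\Omega$. If $\xi_1,\xi_2>0$, the origin minimizes it, so an ascending deformation would miss the origin at all positive times, against the intermediate value theorem. The remaining vectors are obtained by taking the closure. Thus $\Nt$ yields C-stationarity, which is known to be the topologically relevant notion for complementarity constraints \cite{JRS}.
\end{example}

\subsection{A variational principle with parameters}
The classical criteria are proved with Ekeland's principle, whose minimizers do not depend continuously on the data. Theorem~\ref{Sweep} will take its place. The difficulty is that an ascent comes with no rate, and the ascents of two nearby functions may be unrelated.

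The first lemma is a standard patching argument; compare \cite{CDM}.

\begin{lemma}\label{LemCompact}
Let $\varphi\colon\Omega\to\R$ be continuous, let $K$ be a compact set of ascent points of $\varphi$, let $W\supset K$ be open in $\Omega$, and let $\delta>0$. There is a deformation $h$ supported in $W$ such that
\[
\|h(z,t)-z\|\le\delta\quad\text{and}\quad\varphi(h(z,t))\ge\varphi(z)\quad\text{for all }z,t,
\]
and $\varphi(h(z,1))>\varphi(z)$ for all $z\in K$.
\end{lemma}

\begin{proof}
Choose ascending local deformations $h_1,\dots,h_q$, defined on open sets $U_i\subset\Omega$, and continuous functions $\chi_i\colon\Omega\to[0,1]$ with compact support in $U_i\cap W$, such that $\sum_i\chi_i>0$ on $K$. Put $g_i(z,t):=h_i(z,\theta t\chi_i(z))$ on the support of $\chi_i$ and $g_i(z,t):=z$ elsewhere. For small $\theta>0$, each $g_i$ is a deformation supported in $W$ that moves points by at most $\delta/q$ and does not decrease $\varphi$.

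Let $h(\cdot,t):=g_q(\cdot,t)\circ\dots\circ g_1(\cdot,t)$. If $z\in K$ and $i$ is the first index with $\chi_i(z)>0$, then $g_1,\dots,g_{i-1}$ fix $z$, and $\varphi(g_i(z,1))>\varphi(z)$.
\end{proof}

The second lemma is modelled on the non-characteristic deformation lemma of \cite[Proposition~2.7.2]{KS}.

\begin{lemma}\label{LemOne}
Let $w\in\R^N$, $0<r<R$, $a\in\R$ and $\epsilon>0$. Let $\psi_c(z)$ be continuous in $(c,z)\in[0,1]\times\Omega$, nondecreasing in $c$, and independent of $c$ for $z\notin\B_r(w)$. Suppose that, for every $c$, each $z\in\Omega\cap\U_R(w)$ with $\psi_c(z)=a$ is an ascent point of $\psi_c$. Then there is a deformation $\eta$ supported in $\U_R(w)$ such that
\begin{enumerate}[{\rm (i)}]
\item if $\psi_0(z)\ge a+\epsilon$, then $\eta(z,t)=z$ for all $t$;
\item if $\psi_1(z)\ge a$, then $\psi_1(\eta(z,t))\ge a-\epsilon$ for all $t$, and $\psi_0(\eta(z,1))\ge a$.
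\end{enumerate}
\end{lemma}

\begin{proof}
Take $r'\in(r,R)$ and put $D:=\Omega\cap\B_{r'}(w)$. For $c\in[0,1]$ let $h_c$ be given by Lemma~\ref{LemCompact} with $\varphi=\psi_c$, $\delta=r'-r$ and
\[
K=D\cap\{\psi_c=a\},\qquad W=\U_R(w)\cap\{\psi_c<a+\epsilon\}.
\]
Since $\psi_c\ge\psi_0$, the deformation $h_c$ has property (i). Moreover, $\psi_c(h_c(z,1))>a$ whenever $z\in D$ and $\psi_c(z)\ge a$. As $D$ is compact, $c$ has an open neighborhood $J_c$ in $[0,1]$ such that, for all $c',c''\in J_c$ and $z\in D$,
\begin{equation}\label{E1}
\psi_{c'}(z)\ge a\quad\Longrightarrow\quad\psi_c(z)\ge a-\epsilon\ \text{ and }\ \psi_{c''}(h_c(z,1))\ge a.
\end{equation}
This implication also holds for $z\in\Omega\setminus D$, because then $z$ and $h_c(z,1)$ lie outside $\B_r(w)$, where all the functions of the family agree.

Choose $1=c_0>c_1>\dots>c_q=0$ so that each pair $c_{j-1},c_j$ lies in one of the sets $J_c$. Let $\eta$ run the corresponding deformations $h_c$ one after another. Then $\eta$ is supported in $\U_R(w)$ and satisfies (i). By \eqref{E1}, a point that enters the $j$th stage with $\psi_{c_{j-1}}\ge a$ leaves it with $\psi_{c_j}\ge a$, and during that stage $\psi_1\ge\psi_c\ge a-\epsilon$. This proves (ii).
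\end{proof}

We now add parameters. The deformations belonging to different parameter values are combined in finitely many rounds, as in finite-dimensional selection theory \cite{Mic}.

\begin{theorem}[sweeping principle]\label{Sweep}
Let $P\subset\R^k$, and let $s\colon P\to\Omega$ and $r,R\colon P\to(0,\infty)$ be continuous with $r<R$. Let $\psi_{p,c}(z)$ be continuous in $(p,c,z)\in P\times[0,1]\times\Omega$. Assume that for every $p\in P$:
\begin{enumerate}[{\rm (a)}]
\item $\psi_{p,c}(z)$ is nondecreasing in $c$, and is independent of $c$ for $z\notin\B_{r(p)}(s(p))$;
\item $\psi_{p,1}(s(p))\ge1$;
\item for every $c$, each $z\in\Omega\cap\U_{R(p)}(s(p))$ with $0<\psi_{p,c}(z)<1$ is an ascent point of $\psi_{p,c}$.
\end{enumerate}
Then there is a continuous $s'\colon P\to\Omega$ such that
\[
\|s'(p)-s(p)\|<R(p)\quad\text{and}\quad\psi_{p,0}(s'(p))>0\quad\text{for all }p\in P.
\]
\end{theorem}

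\begin{proof}
Put $\epsilon:=1/(3k+3)$, $R':=(r+R)/2$ and $W_p:=\Omega\cap\U_{R(p)}(s(p))$. Every $q\in P$ has an open neighborhood $O_q$ in $P$ such that, for all $p\in O_q$ and all $c$,
\begin{equation}\label{E2}
\Omega\cap\U_{R'(q)}(s(q))\subset W_p\quad\text{and}\quad|\psi_{p,c}-\psi_{q,c}|\le\epsilon\ \text{ on }W_p.
\end{equation}
Let $(\lambda_i)$ be given by Lemma~\ref{LemColor}, with $\{\lambda_i>0\}\subset O_{q_i}$. Define the levels
\[
a_j:=1-(3j+1)\epsilon\in(0,1),\qquad j=0,\dots,k.
\]
For $i\in I_j$, let $\eta_i$ be the deformation given by Lemma~\ref{LemOne} for the family $\psi_{q_i,c}$, the center $s(q_i)$, the radii $r(q_i)<R'(q_i)$, the level $a_j$ and the number $\epsilon$.

Set $s_0:=s$. For $j=0,\dots,k$ put
\[
s_{j+1}(p):=\eta_i\big(s_j(p),\min\{1,(k+1)\lambda_i(p)\}\big)
\]
if $\lambda_i(p)>0$ for some, necessarily unique, $i\in I_j$. Put $s_{j+1}(p):=s_j(p)$ if there is no such $i$. These mappings are continuous, because the partition is locally finite and $\eta_i(\cdot,0)$ is the identity. By the inclusion in \eqref{E2}, all the points $s_j(p)$ lie in $W_p$. We show that $s':=s_{k+1}$ has the second required property.

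Fix $p$. We claim that
\begin{equation}\label{E3}
\psi_{p,1}(s_j(p))\ge1-3j\epsilon\quad\text{for all }j.
\end{equation}
For $j=0$ this is (b). Assume it for some $j\le k$. There is nothing to prove unless $\lambda_i(p)>0$ for some $i\in I_j$. In that case $\psi_{q_i,1}(s_j(p))\ge a_j$ by \eqref{E2}. Lemma~\ref{LemOne}(ii) gives $\psi_{q_i,1}(s_{j+1}(p))\ge a_j-\epsilon$, and hence $\psi_{p,1}(s_{j+1}(p))\ge a_j-2\epsilon=1-3(j+1)\epsilon$. This proves \eqref{E3}.

At most $k+1$ of the numbers $\lambda_i(p)$ are positive, so there are $j$ and $i\in I_j$ with $\lambda_i(p)\ge1/(k+1)$. Then $s_{j+1}(p)=\eta_i(s_j(p),1)$. By \eqref{E2}, \eqref{E3} and Lemma~\ref{LemOne}(ii),
\[
\psi_{p,0}(s_{j+1}(p))\ge a_j-\epsilon>0.
\]
If $j'>j$, $i'\in I_{j'}$ and $\lambda_{i'}(p)>0$, then $\psi_{q_{i'},0}(s_{j+1}(p))\ge a_j-2\epsilon\ge a_{j'}+\epsilon$. So $\eta_{i'}$ fixes $s_{j+1}(p)$ by Lemma~\ref{LemOne}(i). Therefore $s'(p)=s_{j+1}(p)$, which completes the proof.
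\end{proof}

\begin{theorem}[continuous error bound]\label{EB}
Let $P\subset\R^k$ and let $s\colon P\to\Omega$ be continuous. Let $f_p(z)\ge0$ be continuous in $(p,z)\in P\times\R^N$, with each $f_p$ of class $C^1$ on $\{f_p>0\}$, and put $d(p):=f_p(s(p))$. Suppose that $0<\mu<\mu'$ and
\[
\dist\big(-\nabla f_p(z),\Nh_\Omega(z)\big)\ge\mu'
\]
whenever $z\in\Omega$, $0<f_p(z)\le2d(p)$ and $\|z-s(p)\|\le d(p)/\mu$. Then there is a continuous $\overline s\colon P\to\Omega$ with
\[
f_p(\overline s(p))=0\quad\text{and}\quad\|\overline s(p)-s(p)\|\le d(p)/\mu\quad\text{for all }p\in P.
\]
\end{theorem}

\begin{proof}
Since $\mu<\mu'$, there are $\theta\in(0,1)$, $\rho\in(0,1/\mu)$ and a $C^\infty$ function $\beta$ supported in $\B_\rho(0)$ with $0\le\beta\le\beta(0)=1+\theta$ and $\|\nabla\beta\|_\infty<\mu'$. On $P_+:=\{d>0\}$ we construct continuous mappings $s_j$ into $\Omega$, starting from $s_0:=s$, such that
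\[
f_p(s_j(p))\le2^{-j}d(p),\qquad\|s_{j+1}(p)-s_j(p)\|\le2^{-j-1}d(p)/\mu.
\]
Given $s_j$, write $t:=2^{-j-1}d(p)$ and put
\[
\psi_{p,c}(z):=\frac1\theta\left(1-\frac{f_p(z)}t+c\,\beta\Big(\frac{z-s_j(p)}t\Big)\right),\qquad r:=\rho t,\qquad R:=\frac t\mu.
\]
Conditions (a) and (b) of Theorem~\ref{Sweep} hold for $s_j$. A point $z$ as in (c) satisfies $(1-\theta)t<f_p(z)<3t\le2d(p)$ and $\|z-s(p)\|\le d(p)/\mu$. The vector $\theta t\nabla\psi_{p,c}(z)$ is at distance less than $\mu'$ from $-\nabla f_p(z)$, so it is not in $\Nh_\Omega(z)$. Hence $z$ is an ascent point, and Theorem~\ref{Sweep} supplies $s_{j+1}$.

The sequence $s_j$ converges locally uniformly on $P_+$ to a mapping $\overline s$ with the two stated properties. Put $\overline s:=s$ on $\{d=0\}$. The estimate $\|\overline s-s\|\le d/\mu$ shows that $\overline s$ is continuous on $P$.
\end{proof}

\subsection{Primal description and calculus rules}
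Say that $\xi\in\R^N$ \emph{can be increased at rate} $\mu>0$ on $\Omega$ near $\oz$ if some local deformation $H$ of $\Omega$ at $\oz$ satisfies
\[
\|H(w,t)-w\|\le t\quad\text{and}\quad\langle\xi,H(w,t)-w\rangle\ge\mu t\quad\text{for all }w,t.
\]
The supremum of these rates, taken to be $0$ if there is none, is the weak slope \cite{DM} at $\oz$ of the restriction of $-\langle\xi,\cdot\rangle$ to $\Omega$.

\begin{theorem}\label{Primal}
Let $\oz\in\Omega$ and $\xi\in\R^N$.
\begin{enumerate}[{\rm (i)}]
\item The number $\dist(\xi,\Nt_\Omega(\oz))$ is the supremum of the rates at which $\xi$ can be increased on $\Omega$ near $\oz$.
\item Fix a $C^1$ function $\beta\ge0$ supported in $\B_1(0)$ with $\beta(0)=2$. Then $\xi\notin\Nt_\Omega(\oz)$ if and only if, for some $\epsilon>0$, every point of $\Omega\cap\U_\epsilon(\oz)$ is an ascent point of each of the functions
\begin{equation}\label{E4}
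z\mapsto\langle\xi,z\rangle+ct\,\beta\Big(\frac{z-w}t\Big),\qquad w\in\R^N,\ t>0,\ 0\le c\le\epsilon.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $H$ increase $\xi$ at rate $\mu$. Let $z\in\Omega$ be close to $\oz$, and let $\varphi$ be $C^1$ near $z$ with $\|\nabla\varphi(z)-\xi\|<\mu$. Near $z$ the function $\varphi-\langle\xi,\cdot\rangle$ has a Lipschitz constant $\mu_1<\mu$. So $\varphi(H(w,t))-\varphi(w)\ge(\mu-\mu_1)t$ for $(w,t)$ near $(z,0)$, and $z$ is an ascent point of $\varphi$. Hence $\dist(\xi,\Nt_\Omega(\oz))\ge\mu$.

Conversely, let $0<\mu<\mu'<\dist(\xi,\Nt_\Omega(\oz))$. For some $\delta>0$ we have $\dist(\xi,\Nh_\Omega(z))\ge\mu'$ on $\Omega\cap\B_{2\delta}(\oz)$. Apply Theorem~\ref{EB} with $p=(w,t)\in(\Omega\cap\B_\delta(\oz))\times[0,\delta]$, $s(p):=w$ and $f_p(z):=(\mu t-\langle\xi,z-w\rangle)_+$. The resulting mapping $\overline s$ increases $\xi$ at rate $\mu$.

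(ii) The gradients of the functions \eqref{E4} lie within $\epsilon\|\nabla\beta\|_\infty$ of $\xi$, which gives necessity. For sufficiency, apply Theorem~\ref{Sweep} with $p=(w,t)\in(\Omega\cap\B_{\epsilon/2}(\oz))\times(0,\epsilon/4]$, $s(p):=w$, $r:=t$, $R:=2t$ and
\[
\psi_{p,c}(z):=\frac{\langle\xi,z-w\rangle}{\epsilon t}-1+c\,\beta\Big(\frac{z-w}t\Big).
\]
We get $\|s'(w,t)-w\|<2t$ and $\langle\xi,s'(w,t)-w\rangle>\epsilon t$. Put $H(w,t):=s'(w,t/2)$ for $t>0$ and $H(w,0):=w$. Then $H$ increases $\xi$ at rate $\epsilon/2$, and (i) applies.
\end{proof}

\begin{theorem}[intersection and preimage rule]\label{Calculus}
Let $A\subset\R^N$ and $B\subset\R^M$ be closed, let $\Phi\colon\R^N\to\R^M$ be $C^1$, and let $\oz\in\Omega:=A\cap\Phi^{-1}(B)$. Assume that $\zeta=0$ is the only vector in $\Nt_B(\Phi(\oz))$ with $-\nabla\Phi(\oz)^T\zeta\in\Nt_A(\oz)$. Then
\[
\Nt_\Omega(\oz)\subset\Nt_A(\oz)+\nabla\Phi(\oz)^T\Nt_B(\Phi(\oz)).
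\]
\end{theorem}

\begin{proof}
Deforming one factor only, we see from Theorem~\ref{Primal}(i) that $\Nt_{A\times B}(a,b)\subset\Nt_A(a)\times\Nt_B(b)$. Let $\xi$ lie outside the right-hand side of the asserted inclusion. By this and by the assumption, the compact set
\[
\big\{(\lambda\xi-\nabla\Phi(\oz)^T\zeta,\zeta)\mid\lambda\ge0,\ \lambda^2+\|\zeta\|^2=1\big\}
\]
does not meet $\Nt_{A\times B}(\oz,\Phi(\oz))$. For $p=(w,t)\in(\Omega\cap\B_\delta(\oz))\times[0,\delta]$ put $s(p):=(w,\Phi(w))$ and
\[
f_p(a,b):=\Big(\|\Phi(a)-b\|^2+\big(t-\langle\xi,a-w\rangle\big)_+^2\Big)^{1/2}.
\]
Then $f_p(s(p))=t$. Where $f_p>0$, we have $-\nabla f_p(a,b)=(\lambda\xi-\nabla\Phi(a)^T\zeta,\zeta)$ with $\lambda\ge0$ and $\lambda^2+\|\zeta\|^2=1$. Hence there is $\mu>0$ such that, for small $\delta$, Theorem~\ref{EB} applies on $A\times B$ with $\mu'=2\mu$. The first component $H$ of $\overline s$ takes values in $\Omega$ and satisfies $\|H(w,t)-w\|\le t/\mu$ and $\langle\xi,H(w,t)-w\rangle\ge t$. By Theorem~\ref{Primal}(i), $\xi\notin\Nt_\Omega(\oz)$.
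\end{proof}

\begin{proposition}\label{Compare}
Suppose that a continuous mapping $\rho$ from a neighborhood of $\oz\in\Omega$ in $\R^N$ into $\Omega$ satisfies $\|\rho(z)-z\|\le L\dist(z,\Omega)$. Then $\Nt_\Omega(\oz)$ lies in the closed convex hull of $N_\Omega(\oz)$. In particular, $\Nt_\Omega(\oz)=N_\Omega(\oz)$ if $\Omega$ is convex or prox-regular at $\oz$. The same equality holds if $\Omega$ is amenable at $\oz$.
\end{proposition}

\begin{proof}
If $\xi$ is not in that hull, there is a vector $e$ as in Lemma~\ref{LemRW}(ii) with $\langle\xi,e\rangle>0$. Then $(\rho(w+te)-w)/t\to e$ as $w\xrightarrow{\Omega}\oz$ and $t\searrow0$. After rescaling $t$, the mapping $(w,t)\mapsto\rho(w+te)$ increases $\xi$ at a positive rate.

For a convex or prox-regular set, $N_\Omega(\oz)$ is convex and the metric projection is single-valued and continuous near $\oz$ \cite{PRT}. An amenable set is locally $\Phi^{-1}(B)$ with $B$ closed and convex, under the qualification condition of Theorem~\ref{Calculus} for $A=\R^N$. That theorem and \cite[Theorem~6.14]{RW} give $\Nt_\Omega(\oz)\subset\nabla\Phi(\oz)^TN_B(\Phi(\oz))\subset N_\Omega(\oz)$.
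\end{proof}

\subsection{Topological coderivatives at infinity}

\begin{definition}
For $\oy\in\R^m$ let
\[
\Nt_G(\infty,\oy):=\Limsup_{(x,y)\xrightarrow{G}(\infty,\oy)}\Nh_G(x,y).
\]
For $x\in\R^n\cup\{\infty\}$, the \emph{topological coderivative} of $F$ at $(x,\oy)$ is given by
\[
\Dt F(x,\oy)(v):=\{u\in\R^n\mid(u,-v)\in\Nt_G(x,\oy)\}.
\]
We also put
\[
\mu_*(F,\oy):=\inf\big\{\|u\|\mid u\in\Dt F(x,\oy)(v),\ \|v\|=1,\ x\in F^{-1}(\oy)\cup\{\infty\}\big\}.
\]
\end{definition}

Always $D^*F(x,\oy)(v)\subset\Dt F(x,\oy)(v)$. By Proposition~\ref{Compare}, equality holds, also for $x=\infty$, if $G$ is prox-regular or amenable at each of its points.

For a locally Lipschitz mapping $f$ and $x\in\R^n$ we have $\Dt f(x,f(x))(v)\subset\partial_C\langle v,f\rangle(x)$. Indeed, if $u$ is not in the latter set, then $\langle u,e\rangle$ exceeds the Clarke derivative of $\langle v,f\rangle$ at $x$ in some direction $e$. Sliding along the graph in that direction increases $(u,-v)$ at a positive rate.

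\begin{proposition}\label{Mu}
We have
\[
\mu_*(F,\oy)=\lim_{\delta\searrow0}\,\inf\big\{\|u\|\mid(u,v)\in\Nh_G(x,y),\ \|v\|=1,\ \|y-\oy\|\le\delta\big\},
\]
and the infimum defining $\mu_*(F,\oy)$ is attained when it is finite.
\end{proposition}

\begin{proof}
The inequality $\ge$ follows from the definitions. Suppose the right-hand side is finite, and take $(u_k,v_k)\in\Nh_G(x_k,y_k)$ with $\|v_k\|=1$, $y_k\to\oy$ and $\|u_k\|$ tending to it. Along a subsequence, $(u_k,v_k)\to(u,v)$ and $x_k\to x\in F^{-1}(\oy)\cup\{\infty\}$. Then $u\in\Dt F(x,\oy)(-v)$, which proves both assertions.
\end{proof}

\section{Stable fibrations and Ehresmann's theorem at infinity}\label{S4}

This is the main result of the paper. Note that conditions (iii) and (iv) impose no estimate on the lifted homotopies and no relation between the lifts for different perturbations.

\begin{theorem}\label{Main}
For a closed-graph mapping $F\colon\R^n\rightrightarrows\R^m$ and a point $\oy\in\R^m$, the following are equivalent:
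\begin{enumerate}[{\rm (i)}]
\item {\rm (topological nonsingularity):} $\ker\Dt F(x,\oy)\subset\{0\}$ for all $x\in F^{-1}(\oy)\cup\{\infty\}$.

\item {\rm (continuous transport):} There are $\ell>0$, an open neighborhood $V$ of $\oy$ and a continuous mapping $\sigma\colon G_V\times V\to\R^n$ such that
\begin{equation}\label{E5}
\sigma(x,y,y')\in F^{-1}(y')\quad\text{and}\quad\|\sigma(x,y,y')-x\|\le\ell\|y'-y\|.
\end{equation}

\item {\rm (stable fibration):} There are $\epsilon>0$ and an open neighborhood $V'$ of $\oy$ such that $F+g$ fibers over $V'$ whenever $\|g\|_\infty<\epsilon$ and $\lip g<\epsilon$.

\item {\rm (fibration under smooth perturbations):} There is $\epsilon>0$ such that, for each compactly supported $C^\infty$ mapping $g$ with $\|g\|_\infty<\epsilon$ and $\lip g<\epsilon$, the mapping $F+g$ fibers over some neighborhood of $\oy$.
\end{enumerate}
Moreover, if $\ell_*\in[0,+\infty]$ is the infimum of the constants $\ell$ admissible in {\rm (ii)}, then
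\[
\rad(F,\oy)=\mu_*(F,\oy)=1/\ell_*.
\]
\end{theorem}

For the converse part of the theorem we must turn a topological normal into a harmful perturbation that depends on $x$ alone. Say that a continuous mapping $\pi'\colon G\to\R^m$ \emph{has local lifts} at $z\in G$ if for every $e\in\R^m$ some local deformation $h$ of $G$ at $z$ satisfies $\pi'(h(w,t))=\pi'(w)+te$. If $F$ fibers over $V$, then $\pi$ has local lifts at all points of $G_V$: lift the homotopy $(w,t)\mapsto\pi(w)+te$.

\begin{lemma}\label{Realize}
Let $(u,v)\in\Nt_G(\oz)$ with $\|v\|=1$, and let $\epsilon>0$. There are $z_1\in G\cap\B_\epsilon(\oz)$ and $\gamma\in C^\infty(\R^n)$ with $\|\nabla\gamma-u\|_\infty\le\epsilon$ such that the mapping $\pi_\gamma(x,y):=y+\gamma(x)v$ does not have local lifts at $z_1$.
\end{lemma}

\begin{proof}
Suppose that all such mappings have local lifts at all points of $G\cap\B_\epsilon(\oz)$. Choose $L>0$ and a $C^\infty$ function $\beta$ on $\R^n$ supported in $\B_L(0)$, with $0\le\beta\le\beta(0)=2$ and $\|\nabla\beta\|_\infty\le\epsilon$. Put $C:=3+(1+\|u\|)L$ and
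\[
P:=\big(G\cap\B_{\epsilon/2}(\oz)\big)\times\big(0,\epsilon/(4C)\big].
\]
For $p=(w,t)\in P$ with $w=(x_w,y_w)$, for $c\in[0,1]$ and for $z=(x,y)\in G$, define
\[
Y_{p,c}(z):=\frac{y-y_w+\langle u,x-x_w\rangle v}{t}+c\,\beta\Big(\frac{x-x_w}t\Big)v.
\]
Then $tY_{p,c}+y_w$ is one of the mappings $\pi_\gamma$. So $Y_{p,c}$ has local lifts at all points of $G\cap\B_\epsilon(\oz)$. Write $Y^\perp$ for the component of $Y\in\R^m$ orthogonal to $v$, and let
\[
\chi(Y):=\min\{\langle v,Y\rangle-1,\ 1-\|Y^\perp\|\},\qquad\psi_{p,c}:=(\chi\circ Y_{p,c})_+.
\]
We check the hypotheses of Theorem~\ref{Sweep} on $G$, with $s(p):=w$, $r:=Ct$ and $R:=2Ct$.

(a) As $c$ grows, $Y_{p,c}(z)$ moves in the direction $v$, so $\psi_{p,c}(z)$ does not decrease. If $\psi_{p,c}(z)$ depends on $c$, then
\[
\|x-x_w\|\le Lt,\qquad\|Y_{p,0}(z)^\perp\|<1,\qquad-1<\langle v,Y_{p,0}(z)\rangle<2.
\]
Thus $\|Y_{p,0}(z)\|<3$, so $\|y-y_w\|\le(3+\|u\|L)t$ and $\|z-w\|\le Ct$.

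(b) We have $Y_{p,1}(w)=2v$ and $\chi(2v)=1$.

(c) Let $z\in G\cap\U_R(w)\subset\B_\epsilon(\oz)$ and $0<\psi_{p,c}(z)<1$. Put $Y_0:=Y_{p,c}(z)$ and $e:=2v-Y_0$. For $Y$ near $Y_0$ we have $\chi(Y+e)>\chi(Y)>0$. Since $\chi$ is concave, $\chi(Y+\theta e)>\chi(Y)$ for $0<\theta\le1$. A local lift of $e$ therefore shows that $z$ is an ascent point of $\psi_{p,c}$.

The theorem gives a continuous $s'\colon P\to G$ with $\|s'(w,t)-w\|<2Ct$ and $\langle v,Y_{p,0}(s'(w,t))\rangle>1$. The last inequality says that $\langle(u,v),s'(w,t)-w\rangle>t$. So $(u,v)$ can be increased at rate $1/(2C)$ on $G$ near $\oz$, which contradicts Theorem~\ref{Primal}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
Write $\mu_*:=\mu_*(F,\oy)$. By Proposition~\ref{Mu}, condition (i) means that $\mu_*>0$. Along with the implications we prove that $\mu_*\le1/\ell_*\le\rad(F,\oy)\le\mu_*$. The first of these inequalities is trivial when (i) fails, and the second when (ii) fails.

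(i) $\Rightarrow$ (ii). Let $0<\mu<\mu'<\mu''<\mu_*$. By Proposition~\ref{Mu} there is $\delta>0$ such that
\begin{equation}\label{E6}
\|u\|\ge\mu''\|v\|\quad\text{whenever }(u,v)\in\Nh_G(x,y)\text{ and }\|y-\oy\|\le5\delta.
\end{equation}
Choose $\kappa>0$ with $\mu''(1-\kappa\mu')\ge\mu'$, and let $\Omega:=\{(x,\kappa y)\mid(x,y)\in G\}$. Its topological prenormals at $(x,\kappa y)$ are the vectors $(u,v/\kappa)$ with $(u,v)\in\Nh_G(x,y)$. Let $V:=\U_\delta(\oy)$. For $p=(x_0,y_0,y')\in G_V\times V$ define
\[
s(p):=(x_0,\kappa y_0),\qquad f_p(x,\kappa y):=\|y-y'\|,
\]
so that $d(p)=\|y_0-y'\|<2\delta$.

If $0<f_p(x,\kappa y)\le2d(p)$, then $\|y-\oy\|\le5\delta$ and $-\nabla f_p(x,\kappa y)=(0,e/\kappa)$ for a unit vector $e$. A prenormal $(u,v/\kappa)$ at distance less than $\mu'$ from this vector would satisfy $\|u\|<\mu'$ and $\|v\|>1-\kappa\mu'$, contrary to \eqref{E6}. So Theorem~\ref{EB} applies. The $x$-component of $\overline s$ satisfies \eqref{E5} with $\ell=1/\mu$. Hence (ii) holds and $\mu_*\le1/\ell_*$.

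(ii) $\Rightarrow$ (iii). We run the Lyusternik--Graves iteration. We may assume that $V=\U_{2\delta}(\oy)$, and we put $V':=\U_\delta(\oy)$. Let $\|g\|_\infty\le\delta$ and $\lambda:=\lip g<1/\ell$. For $(x_0,y_0)\in G_V$, $y'\in V'$ and $\theta\in[0,1]$ define
\[
y_{j+1}:=y'-\theta g(x_j)\in V,\qquad x_{j+1}:=\sigma(x_j,y_j,y_{j+1}).
\]
Then $(x_j,y_j)\in G_V$ and $\|x_{j+1}-x_j\|\le\ell(\ell\lambda)^j\|y_1-y_0\|$. So $x_j$ converges, uniformly in the data, to a continuous mapping $T=T(x_0,y_0,y',\theta)$. Since $G$ is closed,
\begin{equation}\label{E7}
T\in(F+\theta g)^{-1}(y')\quad\text{and}\quad\|T-x_0\|\le\frac{\ell}{1-\ell\lambda}\,\|y'-y_0-\theta g(x_0)\|.
\end{equation}
Thus $\sigma_g(x,y,y'):=T(x,y-g(x),y',1)$ is a continuous transport for $F+g$ over $V'$, and in particular $\sigma_g(x,y,y)=x$. Given a mapping $\alpha$ into $\gph(F+g)$ and a homotopy $\Gamma$ in $V'$ starting at $\pi\circ\alpha$, the formula
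\[
\widetilde\Gamma(\omega,t):=\big(\sigma_g(\alpha(\omega),\Gamma(\omega,t)),\Gamma(\omega,t)\big)
\]
defines a lift starting at $\alpha$. Hence $F+g$ fibers over $V'$. This gives (iii) and $1/\ell\le\rad(F,\oy)$.

(iii) $\Rightarrow$ (iv). This is immediate.

(iv) $\Rightarrow$ (i). Assume that $\mu_*<+\infty$ and let $\epsilon>0$. We construct a compactly supported $C^\infty$ mapping $g$ with
\begin{equation}\label{E8}
\|g\|_\infty\le3\epsilon,\qquad\lip g\le\mu_*+5\epsilon,
\end{equation}
such that $F+g$ fibers over no neighborhood of $\oy$. This proves that $\rad(F,\oy)\le\mu_*$, and that (iv) fails when $\mu_*=0$.

By Proposition~\ref{Mu} there is $(u,v)\in\Nh_G(x_0,y_0)$ with $\|v\|=1$, $\|u\|\le\mu_*+\epsilon$ and $\|y_0-\oy\|\le\epsilon$. Let $z_1=(x_1,y_1)$ and $\gamma$ be given by Lemma~\ref{Realize} at $\oz=(x_0,y_0)$. Then $\|y_1-\oy\|\le2\epsilon$ and $\lip\gamma\le\mu_*+2\epsilon$. Take $C^\infty$ functions $\phi\colon\R\to[-\epsilon,\epsilon]$ and $\zeta\colon\R^n\to[0,1]$, both with Lipschitz constant at most $1$, such that $\phi(t)=t$ near $0$, $\zeta=1$ near $x_1$, and $\zeta$ has compact support. Then
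\[
g(x):=\zeta(x)\big(\oy-y_1+\phi(\gamma(x)-\gamma(x_1))\,v\big)
\]
satisfies \eqref{E8}.

The homeomorphism $(x,y)\mapsto(x,y+g(x))$ of $G$ onto $\gph(F+g)$ turns the projection of the latter graph into the mapping $(x,y)\mapsto y+g(x)$. This mapping takes the value $\oy$ at $z_1$, and near $z_1$ it differs from $\pi_\gamma$ by a constant. So it does not have local lifts at $z_1$, and $F+g$ fibers over no neighborhood of $\oy$.
\end{proof}

\begin{corollary}[stability of solution sets]\label{Homotopy}
Let $0\le\lambda<\mu_*(F,\oy)$. There is $\delta>0$ such that $(F+g)^{-1}(y)$ is properly homotopy equivalent to $F^{-1}(\oy)$ whenever $\lip g\le\lambda$, $\|g\|_\infty\le\delta$ and $\|y-\oy\|<\delta$.
\end{corollary}

\begin{proof}
Choose $\ell$ as in (ii) with $\ell\lambda<1$, and let $\delta$ and $T$ be as in the proof above. Put $y_\theta:=\oy+\theta(y-\oy)$ and $S_\theta:=(F+\theta g)^{-1}(y_\theta)$. The mappings
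\[
T_{\theta,\theta'}\colon S_\theta\to S_{\theta'},\qquad x\mapsto T(x,y_\theta-\theta g(x),y_{\theta'},\theta'),
\]
are jointly continuous in $(x,\theta,\theta')$. By \eqref{E7} they move points by at most a constant times $|\theta-\theta'|$. The homotopies $T_{\theta,0}\circ T_{0,\theta}$ and $T_{\theta,1}\circ T_{1,\theta}$ show that $T_{0,1}$ and $T_{1,0}$ are homotopy inverse to each other. All these mappings and homotopies are proper, since their displacement is bounded.
\end{proof}

The criterion also has a local form. Recall that $F$ is \emph{strongly regular} at $(\overline x,\oy)\in G$ if $F^{-1}$ has a single-valued Lipschitz localization around $(\oy,\overline x)$. For Lipschitz mappings, Clarke's inverse function theorem \cite{Cla} gives a sufficient dual condition for this property, and Kummer \cite{Kum} gives an exact primal one.

\begin{corollary}\label{Local}
Let $(\overline x,\oy)\in G$. Then $\ker\Dt F(\overline x,\oy)=\{0\}$ if and only if there is a continuous mapping $\sigma$ satisfying \eqref{E5}, for some $\ell$, on a neighborhood of $(\overline x,\oy,\oy)$ in $G\times\R^m$.

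If $G$ is a topological $m$-manifold near $(\overline x,\oy)$, these conditions are equivalent to strong regularity at this point. This applies to $F=f+M$ with $f\colon\R^n\to\R^n$ continuous and $M$ maximal monotone.
\end{corollary}

\begin{proof}
If the kernel is trivial, the inequality in \eqref{E6} holds for some $\mu''>0$ at all points of $G$ near $(\overline x,\oy)$. When $p$ is close to $(\overline x,\oy,\oy)$, the hypothesis of Theorem~\ref{EB} involves only such points. So the proof of (i) $\Rightarrow$ (ii) yields $\sigma$. Conversely, for $v\ne0$ the local deformation $((x,y),t)\mapsto(\sigma(x,y,y+tv),y+tv)$ increases $(0,v)$ at a positive rate after rescaling $t$. Hence the kernel is trivial.

Strong regularity clearly provides such a $\sigma$. Suppose now that $\sigma$ exists and that $G$ is an $m$-manifold near $(\overline x,\oy)$. Put $s(y):=\sigma(\overline x,\oy,y)$. By invariance of domain, the continuous injection $y\mapsto(s(y),y)$ maps a neighborhood of $\oy$ onto a neighborhood of $(\overline x,\oy)$ in $G$. So $s$ is a localization of $F^{-1}$, and $\sigma(s(y),y,y')=s(y')$ for $y,y'$ near $\oy$. By \eqref{E5}, $s$ is Lipschitz. Finally, $\gph(f+M)$ is homeomorphic to $\gph M$, and hence to $\R^n$ by Minty's parametrization \cite[Theorem~12.15]{RW}.
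\end{proof}

\begin{example}\label{ExMain}
(i) Define $F\colon\R^2\rightrightarrows\R$ by
\[
F^{-1}(y):=\big\{(x_1,x_2)\mid x_1\ge1,\ x_2\in\{0,(x_1^{-1}-y)_+\}\big\}.
\]
The mapping $F^{-1}$ is Lipschitz in the Hausdorff distance, so $\ker D^*F(\infty,0)=\{0\}$ by \cite[Theorem~4.1]{KPTT}. Near any point of the graph with $y=0$, solutions can be transported by keeping $x_1$ and the branch fixed. So $\Dt F$ is nonsingular at these points. However, $F^{-1}(y)$ has two components for $y\le0$ and is connected for $y>0$. By Corollary~\ref{Homotopy}, $\ker\Dt F(\infty,0)\ne\{0\}$.

(ii) The mapping with $F^{-1}(y)=[0,|y|]$ satisfies Theorem~\ref{Main}(ii), with $\sigma$ the nearest point mapping. Its fibers are not all homeomorphic. So ``fibration'' cannot be replaced by ``locally trivial fibration''.

(iii) Let $f\colon\R^n\to\R^m$ be $C^1$, let $\Omega\subset\R^n$ be closed and convex, and let $K\subset\R^m$ be a closed convex cone with positive polar $K^+$. Put $F(x):=f(x)+K$ for $x\in\Omega$ and $F(x):=\emptyset$ otherwise. The graph is the image of $\Omega\times K$ under a diffeomorphism, so $\Dt F=D^*F$. By Proposition~\ref{Mu} and Theorem~\ref{Main}, $\rad(F,\oy)$ is the limit as $\delta\searrow0$ of the infimum of
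\[
\dist\big(0,\nabla f(x)^Tc^*+N_\Omega(x)\big)
\]
over $x\in\Omega$, $k\in K$ and unit vectors $c^*\in K^+$ with $\langle c^*,k\rangle=0$ and $\|f(x)+k-\oy\|\le\delta$. Thus the sets $\{x\in\Omega\mid f(x)\in y-K\}$ form a stable fibration near $\oy$ exactly when Fermat's relation has no solution there, either at a finite point or in the limit at infinity.
\end{example}

\begin{remark}
Rabier's weight can be included in the sufficient condition. The proper embedding $\iota(x):=\big(x/\sqrt{1+\|x\|^2},\log(1+\|x\|^2)\big)$ satisfies $\|\nabla\iota(x)\|\le C/(1+\|x\|)$. If $(u',v)$ is a topological prenormal to $\gph(F\circ\iota^{-1})$ at $(\iota(x),y)$, then $(\nabla\iota(x)^Tu',v)\in\Nh_G(x,y)$. Applying Theorem~\ref{Main} to $F\circ\iota^{-1}$, we see that $F$ fibers over a neighborhood of $\oy$ as soon as the limit in Proposition~\ref{Mu} is positive with $(1+\|x\|)\|u\|$ in place of $\|u\|$.
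\end{remark}

\section{Semi-algebraic mappings}\label{S5}

In this section $\Omega$ and $F$ are semi-algebraic. We use the Tarski--Seidenberg theorem, Hardt's triviality theorem, local conic structure, Whitney stratifications, dimension theory and Sard's theorem, for which we refer to \cite{BCR}. We also use the fact that a continuous semi-algebraic function on a compact semi-algebraic set becomes affine on each simplex of a suitable triangulation \cite{Shi}.

Let $\varphi\colon\Omega\to\R$ be continuous and semi-algebraic. Its \emph{upper link} at $z\in\Omega$ is
\[
\{w\in\Omega\mid\|w-z\|=\rho,\ \varphi(w)>\varphi(z)\}
\]
for small $\rho>0$. Its topological type does not depend on $\rho$. This is a variant of the half-link of stratified Morse theory \cite{GM}. The empty set is not regarded as contractible.

\begin{lemma}\label{Link}
Let $O$ be open in $\Omega$. All points of $O$ are ascent points of $\varphi$ if and only if the upper link of $\varphi$ is contractible at every point of $O$.
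\end{lemma}

\begin{proof}
For $z\in O$ and small $\rho$, put $C_\rho:=\Omega\cap\B_\rho(z)$ and $C^+_\rho:=C_\rho\cap\{\varphi>\varphi(z)\}$. By the local conic structure, $C_\rho$ and $C_\rho\cap\{\varphi\ge\varphi(z)\}$ are contractible. Also, $C^+_\rho$ has the homotopy type of the upper link, and the inclusion $C^+_{\rho'}\subset C^+_\rho$ is a homotopy equivalence for $0<\rho'<\rho$.

Let $h$ be an ascending local deformation at $z$. Choose first $t_0>0$ and then $\rho'$ so small that $h(C_{\rho'}\times[0,t_0])\subset C_\rho$ and $h(C_{\rho'}\times\{t_0\})\subset C^+_\rho$. Then $C^+_\rho\ne\emptyset$, and the inclusion $C^+_{\rho'}\subset C^+_\rho$ is homotopic to a mapping that factors through the contractible set $C_{\rho'}$. So the upper link is contractible.

Conversely, assume that all upper links at points of $O$ are contractible, and put $E_a:=\{w\in O\mid\varphi(w)\ge a\}$. Fix $z\in O$ and a small $\rho$, and triangulate $\varphi$ on $C_\rho$. Each open or closed superlevel set has the homotopy type of the subcomplex spanned by the vertices it contains. Hence, for $a$ close to $\varphi(z)$, the set $E_a\cap C_\rho$ is homotopy equivalent to $C_\rho\cap\{\varphi\ge\varphi(z)\}$ if $a\le\varphi(z)$, and to $C^+_\rho$ if $a>\varphi(z)$. So there is $\theta>0$ such that $E_a\cap C_\rho$ is contractible, and in particular nonempty, whenever $|a-\varphi(z)|\le\theta$.

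Take $\rho'<\rho$ with $|\varphi-\varphi(z)|<\theta$ on $C_{\rho'}$. For all other values of $a$, the set $E_a\cap C_{\rho'}$ is empty or equal to $C_{\rho'}$. It follows that the nonempty sets $E_a$ form an equi-$LC^k$ family for every $k$, and that $a\mapsto E_a$ is lower semi-continuous. The set
\[
X:=\{(w,t)\in O\times[0,\infty)\mid E_{\varphi(w)+t}\ne\emptyset\}
\]
is therefore a neighborhood of $O\times\{0\}$ in $O\times[0,\infty)$. The space $O$ is completely metrizable. By Theorem~\ref{Michael}, the selection $(w,0)\mapsto w$ of $(w,t)\mapsto E_{\varphi(w)+t}$ extends to a continuous selection $h$ near $O\times\{0\}$. Since $\varphi(h(w,t))\ge\varphi(w)+t$, every point of $O$ is an ascent point.
\end{proof}

Limiting normals arise from local maxima, that is, from empty upper links. The next theorem says that topological normals arise in the same way from non-contractible ones.

\begin{theorem}\label{SA}
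Let $\Omega\subset\R^N$ be closed and semi-algebraic.
\begin{enumerate}[{\rm (i)}]
\item We have $\xi\in\Nt_\Omega(\oz)$ if and only if there are $z_k\xrightarrow{\Omega}\oz$ and semi-algebraic $C^1$ functions $\varphi_k$ such that $\nabla\varphi_k(z_k)\to\xi$ and the upper link of $\varphi_k|_\Omega$ at $z_k$ is not contractible.
\item If $S$ is the stratum through $\oz$ of a $C^\infty$ Whitney stratification of $\Omega$, then $\Nt_\Omega(\oz)\subset(T_{\oz}S)^\perp$.
\item The graph of $\Nt_\Omega$ is semi-algebraic and has dimension at most $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{Link}, a point with a non-contractible upper link is critical. This gives sufficiency. For necessity use Theorem~\ref{Primal}(ii) with $\beta(z):=2(1-\|z\|^2)_+^2$ and $\epsilon=1/k$. One of the functions \eqref{E4} has a critical point in $\Omega\cap\U_{1/k}(\oz)$. By Lemma~\ref{Link}, it has a non-contractible upper link at some point $z_k$ of this set.

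(ii) Let $\xi\notin(T_{\oz}S)^\perp$, and take $\beta$ of class $C^\infty$. By Whitney's condition (a), for small $\epsilon$ each function \eqref{E4} is a submersion on every stratum within $\U_\epsilon(\oz)$. For such a function the unit vector field on $\R$ lifts to a stratified vector field with a continuous local flow \cite[Sections~7, 9 and 10]{Mat}. This flow is an ascending local deformation, so $\xi\notin\Nt_\Omega(\oz)$ by Theorem~\ref{Primal}(ii).

(iii) Take $\beta$ as in (i), and let $\varphi$ denote the function \eqref{E4}. The sets $\{z'\in\Omega\mid\|z'-z\|=\rho,\ \varphi(z')>\varphi(z)\}$ form a semi-algebraic family with parameters $(\xi,w,t,c,z,\rho)$. By Hardt's theorem, the parameters for which this set is contractible form a semi-algebraic set. By Theorem~\ref{Primal}(ii), Lemma~\ref{Link} and the Tarski--Seidenberg theorem, the graph of $\Nt_\Omega$ is semi-algebraic. The bound on its dimension follows from (ii).
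\end{proof}

Nonsingularity at infinity may fail on a whole interval of values. For instance, the gradient of $f(x):=x_1/\sqrt{1+\|x\|^2}$ on $\R^2$ tends to zero at infinity, so it fails at every value in $[-1,1]$. A generic linear perturbation removes this defect. The result is analogous to Broughton's theorem that generic linear perturbations of a complex polynomial are tame \cite{Bro}; for finite points and the limiting coderivative, see \cite{Iof}.

\begin{theorem}[generic stability]
Let $F\colon\R^n\rightrightarrows\R^m$ have closed semi-algebraic graph. For all matrices $A$ outside a semi-algebraic subset of $\R^{m\times n}$ of dimension less than $mn$,
\[
\ker\Dt(F+A)(\infty,y)\subset\{0\}\quad\text{for every }y\in\R^m,
\]
and $F+A$ satisfies the conditions of Theorem~\ref{Main} at all points outside a semi-algebraic subset of $\R^m$ of dimension less than $m$.
\end{theorem}

\begin{proof}
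By Theorem~\ref{SA}(iii), the set
\[
\Lambda:=\big\{\big(z/\sqrt{1+\|z\|^2},\,\xi\big)\mid z\in G,\ \xi\in\Nt_G(z),\ \|\xi\|=1\big\}
\]
is semi-algebraic of dimension at most $n+m-1$. Let $\Sigma$ consist of the points $(d,\xi)$ of its closure with $\|d\|=1$. Since $\Sigma$ lies in the frontier of $\Lambda$, we have $\dim\Sigma\le n+m-2$.

Write $d=(d_1,d_2)$ and $\xi=(\xi_1,\xi_2)$ in $\R^n\times\R^m$. Call $A$ exceptional if
\begin{equation}\label{E9}
Ad_1=-d_2\quad\text{and}\quad A^T\xi_2=\xi_1
\end{equation}
for some $(d,\xi)\in\Sigma$. These equations force $d_1\ne0$ and $\xi_2\ne0$. So for fixed $(d,\xi)$ their solution set is empty or affine of dimension $(n-1)(m-1)$. The exceptional matrices therefore form a semi-algebraic set of dimension at most $n+m-2+(n-1)(m-1)=mn-1$.

Suppose that $(0,v)\in\Nt_{\gph(F+A)}(\infty,y)$ with $v\ne0$. The linear isomorphism $(x,y')\mapsto(x,y'+Ax)$ maps $G$ onto $\gph(F+A)$. So there are $z_k=(x_k,y_k)\in G$ and $\xi^k\in\Nh_G(z_k)$ with $\|x_k\|\to\infty$, $y_k+Ax_k\to y$ and $\xi^k\to(A^Tv,v)$. Any cluster point of $(z_k/\|z_k\|,\xi^k/\|\xi^k\|)$ lies in $\Sigma$ and satisfies \eqref{E9}. Hence $A$ is exceptional, which proves the first assertion.

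Finally, take a semi-algebraic Whitney stratification of $\gph(F+A)$. If $\Dt(F+A)(x,y)$ has a nonzero vector in its kernel at a finite point, then by Theorem~\ref{SA}(ii) the point $y$ is a critical value of $\pi$ on some stratum. By Sard's theorem these values form a semi-algebraic set of dimension less than $m$.
\end{proof}

We end by showing that a topological ingredient in the definition of $\Nt$ cannot be avoided.

\begin{example}\label{ExUnd}
Let $L\subset\R^n$ be a nonempty compact polyhedron, and define $F_L\colon\R^n\rightrightarrows\R$ by $F_L^{-1}(y):=|y|L$. This mapping is always metrically regular. It satisfies the conditions of Theorem~\ref{Main} at $0$ if and only if $L$ is contractible.

Necessity follows from Corollary~\ref{Homotopy}. If $L$ is contractible, a large cube retracts onto it piecewise linearly, so there is a Lipschitz retraction $\rho\colon\R^n\to L$. It satisfies $\|\rho(x)-x\|\le C\dist(x,L)$. Put $\sigma(x,y,y'):=|y'|\rho(x/|y'|)$ for $y'\ne0$ and $\sigma(x,y,0):=0$. Then $\sigma$ is continuous and satisfies \eqref{E5}.

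If $L$ is acyclic but not contractible, all fibers of $F_L$ have the cohomology of a point, although $F_L$ fibers over no neighborhood of $0$.

Furthermore, contractibility of finite simplicial complexes of dimension at most $5$ is algorithmically undecidable, by a theorem of Novikov (see the appendix of \cite{Tan}). Such complexes embed effectively in $\R^{11}$ with rational vertices, and the first-order theory of the ordered field $\R$ is decidable. Consequently, for $n=11$ and $m=1$, no first-order sentence about $\gph F$ in the language of ordered fields is equivalent to the conditions of Theorem~\ref{Main} at $0$. This rules out every criterion formed in that language from the contingent, proximal, regular, limiting or Clarke cones, at finite points or at infinity, since all of them are first-order definable from the graph.
\end{example}

\end{document}
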